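# CYCLE SPINNING AND OPTIMAL SPATIAL ADAPTATION BY EMPIRICAL BAYES THRESHOLDING

Claude

*Autonomous unpublished manuscript*

> This paper shows that averaging a wavelet thresholding estimate over all positions of the origin, or cycle spinning, can change the order of its risk. The estimator studied is the translation-invariant empirical Bayes posterior median of Johnstone and Silverman, with a fixed heavy-tailed density in the prior and with mixing weights fitted as if the coefficients were independent. There are $N$ observations in Gaussian noise of known variance, and the loss is summed squared error.
>
> For the Haar wavelet and its piecewise polynomial analogues, the risk at every signal is bounded by a constant times the best tradeoff between the error of a piecewise polynomial approximation with $k$ freely placed pieces and the penalty $k\log(eN/k)$. This is the minimax order, whereas the classical guarantee for wavelet shrinkage is $k\log^2N$. Thresholding with a fixed origin cannot do as well. In every compactly supported wavelet basis satisfying mild regularity conditions, even an oracle's choice of an odd monotone rule at each level loses a factor $\log\log(N/k)$ on some step function. For the Haar basis this factor is exact.
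>
> For all these bases, with the Laplace prior, cycle spinning also gains a factor $\{\log(N/k)\}^{1/2}$ over a randomly chosen origin on step functions with large, separated jumps. The upper bounds for the estimator rest on a new oracle inequality for the as-if-independent likelihood.

*AMS 2000 subject classifications.* Primary 62C12, 62G08; secondary 62C20, 65T60.

*Key words and phrases.* Free knots, oracle inequality, piecewise polynomial, posterior median, translation-invariant wavelet transform.

## 1. Introduction.

1.1. *Background.* Suppose that an unknown vector $f$ is observed in the form

$$X_i=f_i+\varepsilon_i,\qquad i=0,\dots,N-1,\tag{1}$$

where $N\ge2$ and the $\varepsilon_i$ are independent standard normal variables. The risk of an estimator is $E\|\hat f-f\|^2$, with $\|\cdot\|$ the unnormalized Euclidean norm.

A wavelet thresholding estimate of $f$ depends on where the dyadic grid is placed. Coifman and Donoho [6] removed this dependence by averaging over all placements, and the device has become standard. Johnstone and Silverman [15] combined it with an empirical Bayes choice of threshold. At each level they maximize a marginal likelihood that treats the $N$ strongly dependent coefficients of the translation-invariant transform as if they were independent.

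In their simulations, cycle spinning reduces the error of the preferred method by factors between 1.3 and 1.9. Their theorems, however, concern the transform with a fixed origin, which already has the optimal rates over Besov classes. Those rates therefore cannot tell the two procedures apart. The usual argument for cycle spinning is Jensen's inequality, which says only that averaging does no harm. We ask whether it achieves something that thresholding with a fixed origin cannot.

1.2. *Ideal spatial adaptation.* The distinction appears in the problem for which wavelet shrinkage was first proposed. Fix $R\ge1$. For $1\le k\le N$, let $\mathcal P_k$ consist of the vectors that are polynomials of degree less than $R$ on each member of some partition into at most $k$ intervals. The lengths of the intervals and the sizes of the polynomials are unrestricted.

An oracle that knows the partition has risk at most $Rk$. Donoho and Johnstone [8] showed that wavelet shrinkage comes within a factor of order $\log^2N$ of such an oracle. One logarithm arises because a knot affects every level, and the other is the cost of selecting a coefficient.

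For $k\ge3$, every estimator has maximum risk at least $ck\log(eN/k)$ over $\mathcal P_k$. Indeed, $\mathcal P_k$ contains all vectors with $s=\lfloor(k-1)/2\rfloor$ nonzero entries, and the minimax risk over these is of order $s\log(eN/s)$; see [3]. The best one can hope for is thus a bound

$$E\|\hat f-f\|^2\le C\min_{1\le k\le N}\ \min_{p\in\mathcal P_k}\{\|f-p\|^2+k\log(eN/k)\}\qquad\text{for all }f.\tag{2}$$

1.3. *Theoretical approach and results.* Our main conclusion has two parts. The translation-invariant empirical Bayes estimator satisfies (2) when it is built on the Haar wavelet ($R=1$) or on the Haar–Alpert wavelets of order $R$. On the other hand, no method of choosing level-dependent thresholds gives (2) with a fixed origin, in these bases or in any other wavelet basis satisfying the conditions of Section 2.1.

Two separate mechanisms are involved.

- *Coefficients near the threshold.* A coefficient far above the threshold costs only its variance, so the expensive coefficients are those of about the same size as the threshold. With a fixed origin, a single jump can be placed so as to produce about $\log\log N$ of them. For the Haar–Alpert wavelets, their average number over origins is bounded by a constant per knot, however the knots are arranged.

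- *False alarms.* With the Laplace prior, the fitted threshold $t$ admits noise whose energy is of order $t$ for each large coefficient. An excursion of the noise above $t$ is seen by a fraction of the origins of order at most $1/t$, except at the very finest levels. Averaging therefore removes the factor $t$, which choosing one origin at random does not.

The statistical part of the argument is an oracle inequality that holds for every signal, and for Daubechies wavelets as well as Haar–Alpert wavelets. Polynomial structure is used only to count the coefficients near the threshold. We do not prove (2) for the smoother Daubechies wavelets.

1.4. *Alternative approaches and related bibliography.* The bound (2) can be attained by penalized least squares over partitions, as a consequence of the theory of Birgé and Massart [3]. The question here is whether coefficientwise wavelet shrinkage, which involves no search over partitions, can attain it. For trend filtering, bounds of comparable order are known under conditions on the lengths of the pieces [10], and total variation denoising can be polynomially suboptimal without them [9]. Oracle inequalities for dyadic regression trees are given in [5].

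Averaging over origins is known to raise the approximation order of linear smoothers [6, 17], a gain that can also be had by changing the wavelet. Raphan and Simoncelli [16] compare risks in orthonormal and redundant representations and optimize the shrinkage rule for the latter. Haltmeier and Munk [11] study the maxima of redundant noise coefficients. The brevity of high Gaussian excursions is classical; see [1].

Our use of the monotone score function, and of leaving out observations to decouple them from the fitted threshold, follows Johnstone and Silverman [14]. A difference between Laplace and Cauchy tails was found for the full posterior distribution by Castillo and Mismer [4]. Oracle inequalities for nonparametric empirical Bayes rules with independent coefficients are due to Zhang [18] and Jiang and Zhang [13]. Han and Zhang [12] treat empirical Bayes estimation for correlated Gaussian sequences.

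1.5. *Structure of the paper.* Section 2 specifies the wavelets, the priors and the estimator. The four theorems are stated and discussed in Section 3. Section 4 proves the two main upper bounds, starting from a result for a single level. Section 5 contains the proofs for a fixed origin and some closing remarks.

## 2. Wavelets, priors and the estimator.

We write $c$ and $C$ for positive constants that may change from line to line. They depend only on the quantities $S$, $\nu$, $R$ and $\gamma$ introduced in this section. The standard normal density is $\varphi$, and $I[\cdot]$ is an indicator.

2.1. *Wavelet bases.* Vectors are indexed by the integers modulo $N$. Each *level* $j$ has a unit vector $\psi_j$ and a *step* $h_j$ dividing $N$. Put $n_j=N/h_j$ and $\psi_{ju}=\psi_j(\cdot-u)$. We assume throughout that the following conditions hold for an integer $S$ and an exponent $\nu\in(0,1]$ not depending on $N$.

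1. The vectors $\psi_{ju}$, with $u$ a multiple of $h_j$, are orthonormal, and their span has codimension at most $S$. The distinct steps form a geometric progression with ratio 2, whose first term is at most $S$ and whose last term is at least $N/S$. At most $S$ levels share a step.
2. The vector $\psi_j$ sums to zero, has entries bounded by $Sh_j^{-1/2}$, and vanishes outside the arc $\{0,\dots,Sh_j-1\}$.
3. For $s\ge1$, $\|\psi_{js}-\psi_j\|\le S(s/h_j)^\nu$.

The periodic discrete transforms based on Daubechies wavelets satisfy these conditions, because the cascade algorithm converges geometrically to a Hölder continuous limit; see [7], Section 6.5.

Let $\lambda_j$ be the measure giving mass $1/h_j$ to each of the $N$ values of $u$. Its total mass is $n_j$, and $\sum_jn_j\le N$. Averaging the orthonormal expansion over the $N$ origins gives, for every vector $x$,

$$x=\bar Px+\sum_j\int\langle x,\psi_{ju}\rangle\psi_{ju}\,d\lambda_j(u),\qquad\sum_j\int\langle x,\psi_{ju}\rangle^2d\lambda_j(u)\le\|x\|^2,\tag{3}$$

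where $\bar P$ is an average of orthogonal projections of rank at most $S$.

2.2. *The Haar–Alpert bases.* These are the discrete piecewise polynomial wavelets of [2], with the following choice of basis at each scale. Let $N=R2^J$, and consider the steps $h=R2^m$ for $1\le m\le J$. On the points $x=l/h$, $0\le l<h$, apply the Gram–Schmidt process to

$$1,\ x,\ \dots,\ x^{R-1},\qquad I[x<\tfrac12],\ xI[x<\tfrac12],\ \dots,\ x^{R-1}I[x<\tfrac12].$$

The last $R$ vectors obtained, extended by zero, are the wavelets with step $h$. They are orthogonal to polynomials of degree less than $R$. The case $R=1$ is the Haar basis.

The entries of $h^{-1}$ times the Gram matrix are polynomials in $1/h$. This matrix is positive definite at every step and in the limit $h\to\infty$, so its leading minors are bounded above and away from zero. The determinant formula for the Gram–Schmidt process therefore gives

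$$\psi_j(l)=\kappa_jh^{-1/2}P^{\pm}(l/h,1/h),\qquad c\le\kappa_j\le C.\tag{4}$$

Here $P^-$ is used for $0\le l<h/2$ and $P^+$ for $h/2\le l<h$, and $(P^-,P^+)$ is one of $R$ fixed pairs of polynomials. Conditions 1–3 hold, with $\nu=\frac12$.

2.3. *The empirical Bayes estimator.* The prior for a coefficient is $(1-w)\delta_0+w\gamma$. We assume that $\gamma$ is a fixed symmetric unimodal density and that $\log\gamma$ is Lipschitz, with constant $a$. This is the first of the three conditions in [15], and it covers both the Laplace and the quasi-Cauchy priors. Put $g=\gamma\star\varphi$.

Let $\hat\mu(z;w)$ be the posterior median given an observation $z$ with unit variance. We use the following facts from [14]. For $0<w\le1$, the median is odd and nondecreasing in $z$, lies between $0$ and $z$, and vanishes exactly when $|z|\le t(w)$. The threshold $t(w)$ decreases continuously from infinity to $t(1)=0$.

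Write $Z_j(u)=\langle X,\psi_{ju}\rangle$ and $\mu_j(u)=\langle f,\psi_{ju}\rangle$. As in Section 1.4 of [15], let $\hat w_j$ maximize the as-if-independent log-likelihood

$$\ell_j(w)=\int\log\{(1-w)\varphi(Z_j)+wg(Z_j)\}\,d\lambda_j\tag{5}$$

subject to $t(w)\le T_j$. Any finite $T_j\ge(2\log n_j)^{1/2}$ is allowed, and in particular $T_j=(2\log N)^{1/2}$. With $\hat\mu_j(u)=\hat\mu(Z_j(u);\hat w_j)$, the estimator is

$$\hat f=\bar PX+\sum_j\int\hat\mu_j(u)\psi_{ju}\,d\lambda_j(u).\tag{6}$$

## 3. Theoretical results.

3.1. *A bound for every signal.* For $\tau\ge1$ define

$$\rho_j(\tau)=\int\mu_j^2I[|\mu_j|\le\tau]\,d\lambda_j+\Bigl(1+\frac{\tau}{h_j}\Bigr)\lambda_j\{|\mu_j|>\tau\}+n_je^{-\tau^2/25}.\tag{7}$$

THEOREM 1. *For any wavelet basis satisfying conditions 1–3 and any prior as in Section 2.3, the estimator (6) satisfies, for every $f$,*

$$E\|\hat f-f\|^2\le C\Bigl\{\sum_j\inf_{\tau\ge1}\rho_j(\tau)+\log N\Bigr\}.\tag{8}$$

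*The same holds if the posterior median is replaced by hard thresholding at $t(\hat w_j)$.*

REMARKS. The three terms of (7) represent the coefficients that are discarded, those that are kept, and the noise that crosses the threshold. The customary oracle inequalities involve $\min(\mu^2,\tau^2)$, and so charge $\tau^2$ for a large coefficient. In (7) the charge is $1+\tau/h_j$, which is bounded as soon as the level has $\tau$ distinct origins. No spacing or smoothness assumption is made on $f$, and the remainder amounts to a constant per level.

3.2. *Piecewise polynomials with free knots.* We can now state the main positive result.

THEOREM 2. *Use the Haar–Alpert basis of order $R$, with $N=R2^J$, and any prior as in Section 2.3. Then the estimator (6), and its hard thresholding version, satisfy (2). In particular they are minimax over $\mathcal P_k$ up to a constant, simultaneously for $3\le k\le N$.*

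Although the transform is periodic, $f$ need not be, since the end of the interval merely acts as one more knot.

3.3. *Thresholding with a fixed origin.* Call $\tilde f$ a *levelwise monotone estimator* if

$$\langle\tilde f,\psi_{ju}\rangle=\eta_j(Z_j(u))\qquad\text{whenever }u\text{ is a multiple of }h_j,$$

where each $\eta_j$ is odd and nondecreasing. The functions $\eta_j$ may depend in any way on the data, and even on $f$. The class includes hard and soft thresholding with universal, SURE, false discovery rate or oracle thresholds. It also includes the empirical Bayes posterior median and mean.

THEOREM 3. *There is a constant $M_0$ such that the following hold whenever $k\ge2$ and $N/k\ge M_0$.*

(a) *For any wavelet basis satisfying conditions 1–3, there is a step function $f$ with $k$ pieces at which every levelwise monotone estimator has*

$$E\|\tilde f-f\|^2\ge ck\log(N/k)\log\log(N/k).$$

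(b) *In the Haar basis, hard thresholding at $2\{\log(eN/k)\}^{1/2}$ has risk at most $Ck\log(N/k)\log\log(N/k)$ at every step function with at most $k$ pieces.*

3.4. *Averaging compared with a random origin.* The signal in Theorem 3(a) is tailored to the grid. The next result exhibits a larger gain that does not depend on any such tailoring. Let $\hat f^{(s)}$ be the empirical Bayes posterior median estimator in the orthonormal basis with origin $s$. Its weight at level $j$ is fitted to the $n_j$ coefficients of that basis, as in the theorems of [15].

THEOREM 4. *Take any wavelet basis satisfying conditions 1–3, and let $\gamma$ be a Laplace density. Let $p$ be a step function on the circle with exactly $k\ge2$ jumps, at least $N/(2k)$ apart, and put $f=Ap$. If $N/k$ exceeds a suitable constant, then*

$$\liminf_{A\to\infty}\frac1N\sum_{s}E\|\hat f^{(s)}-f\|^2\ge ck\log^{3/2}(N/k),\qquad\limsup_{A\to\infty}E\|\hat f-f\|^2\le Ck\log(N/k).$$

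## 4. Proofs of main results.

We begin with some properties of the prior and then analyze a single level. The levels are combined in Section 4.3, and the coefficients of piecewise polynomials are counted in Section 4.4.

4.1. *Properties of the prior.* The function $\log g$ inherits the Lipschitz constant $a$. The likelihood ratio

$$\Lambda(z)=g(z)/\varphi(z)=\int\cosh(zu)e^{-u^2/2}\gamma(u)\,du$$

is even and increasing in $|z|$, with $\Lambda_0=\Lambda(0)\in(0,1)$. It satisfies

$$\Lambda(z+s)\ge\Lambda(z)e^{s^2/2-as}\qquad\text{for }z,s\ge0.\tag{9}$$

Let $E_\mu$ denote expectation when the argument is $N(\mu,1)$, and define

$$D_w=1-w+w\Lambda,\qquad y_w=1-1/D_w,\qquad v(w)=-E_0y_w.$$

Since $D_w\ge\Lambda_0$, the functions $y_w$ are uniformly bounded. The log-likelihood (5) is concave, and

$$w\ell_j'(w)=\int y_w(Z_j)\,d\lambda_j.\tag{10}$$

Because $E_0D_w=1$, we have

$$v(w)=E_0y_w^2D_w\ge\Lambda_0E_0y_w^2.\tag{11}$$

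The function $v$ is continuous and convex, vanishes at zero and is positive elsewhere. It is therefore strictly increasing.

LEMMA 1. *There is a constant $b\ge1$ such that, for $0<w\le1$:*

(a) *if $w\Lambda(z)\ge3$, then $|\hat\mu(z;w)-z|\le b$;*

(b) *if $|z|\ge t(w)+b$, then $w\Lambda(z)\ge3$;*

(c) *$\varphi(t(w))\le Cv(w)$;*

(d) *if $\chi$ is $y_w$ or $y_w^2$, and $L=1+\log_+\{1/v(w)\}$, then $|E_\mu\chi-E_0\chi|\le C\min(1,\mu^2/L)$.*

PROOF. If $w\Lambda(z)\ge3$, the posterior probability that the mean is nonzero is at least $\frac34$. Given this event, its difference from $z$ has density proportional to $\varphi(s)\gamma(z+s)/\gamma(z)$, which lies between $\varphi(s)e^{-a|s|}$ and $\varphi(s)e^{a|s|}$. For large $b$ the interval $[z-b,z+b]$ therefore has posterior probability at least $\frac9{16}$. This proves (a).

Write $t=t(w)$. For $z>t$ the median is nonzero, so the posterior atom at zero has mass at most $\frac12$. By continuity,

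$$w\Lambda(t)\ge\max(1-w,w\Lambda_0)\ge\Lambda_0/2,$$

and (b) follows from (9) after enlarging $b$. For $z\ge t+b$ we now have $y_w^2D_w\ge\frac49w\Lambda$. Hence

$$v(w)\ge\tfrac49w\int_{t+b}^{t+b+1}g\ge cwg(t)=cw\Lambda(t)\varphi(t)\ge c\varphi(t),$$

which is (c).

For (d), boundedness and (11) give $E_0\chi^4\le Cv(w)\le Ce^{-L}$. With $\xi$ standard normal, two applications of the Cauchy–Schwarz inequality yield

$$\Bigl|\frac{d^2}{d\mu^2}E_\mu\chi\Bigr|=|E(\xi^2-1)\chi(\mu+\xi)|\le(2E_\mu\chi^2)^{1/2}\le Ce^{(\mu^2-L)/4}.$$

The first derivative vanishes at zero by symmetry. If $\mu^2\le L/2$, the difference in (d) is thus at most $C\mu^2e^{-L/8}$. For larger $\mu$, use the boundedness of $\chi$. □

We next record a deterministic bound on the error of a thresholding rule. By Lemma 1 it applies to the posterior median, and it plainly applies to hard thresholding.

LEMMA 2. *Let $z=\mu+\xi$. Suppose that $\hat\mu$ lies between $0$ and $z$, vanishes if $|z|\le t$, and is within $b$ of $z$ if $|z|\ge t+b$. Then*

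$$|\hat\mu-\mu|\le C(1+\xi^2)\bigl\{|\mu|I[|\mu|\le2t+2b]+I[|\mu|>2t+2b]\bigr\}+|\xi|I[\xi^2\ge t^2-3].\tag{12}$$

PROOF. In every case the error is at most $\max(|\mu|,|\xi|)$. Suppose first that $|\mu|>2t+2b$. If $|z|\ge t+b$, the error is at most $b+|\xi|$. Otherwise $|\xi|\ge|\mu|/2$, and the error is at most $2|\xi|$.

Now suppose that $|\mu|\le2t+2b$. If $|z|\le t$ or $|\xi|\le|\mu|$, the error is at most $|\mu|$. In the remaining case it is at most $|\xi|$. Then either $|\mu\xi|\ge1$, so that $|\xi|\le|\mu|\xi^2$, or $\mu^2\le|\mu\xi|<1$, so that $t^2<z^2\le\xi^2+3$. □

4.2. *Results for a single level.* Drop the subscript $j$, and write $Z=\mu+\xi$ and $\hat t=t(\hat w)$. The noise $\xi(u)=\langle\varepsilon,\psi(\cdot-u)\rangle$ is a stationary Gaussian sequence with unit variance. Divide the circle into $n$ consecutive blocks $B$ of $h$ points, so that $\lambda(B)=1$, and define

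$$\|e\|_*^2=\sum_B\Bigl(\int_B|e|\,d\lambda\Bigr)^2\le\int e^2d\lambda.$$

We shall see in Section 4.3 that this norm controls the error after reconstruction. Jensen's inequality alone would lead to the larger quantity on the right.

PROPOSITION 1. *For every $\mu$ and every $\tau\ge1$,*

$$E\|\hat\mu-\mu\|_*^2\le C\{\rho(\tau)+1+h^{-1}(\log en)^{1/2}\}.$$

*Heuristic introduction.* Suppose that the large coefficients have total mass $K$ and that the others are zero. The former contribute about $K$ to the score (10) and the latter about $-nv(w)$. Thus $nv(\hat w)$ is about $K$, and $n\varphi(\hat t)$ is at most of order $K$ by Lemma 1(c). The noise above a threshold $t$ has energy of order $nt\varphi(t)$. It occupies only a small part of each block in which it occurs, and so its squared $\|\cdot\|_*$ norm is at most of order $n\varphi(t)(1+t/h)$. This accounts for the middle term of (7).

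*Formal proof: division of the error.* Put

$$Q=\int\mu^2I[|\mu|\le\tau]\,d\lambda,\qquad K=\lambda\{|\mu|>\tau\}.$$

The square of the expression in braces in (12) is at most

$$\mu^2I[|\mu|\le\tau]+I[|\mu|>\tau]+\mu^2I[\tau<|\mu|\le2t+2b].$$

Consequently

$$E\|\hat\mu-\mu\|_*^2\le C(Q+K+R_{\rm miss}+R_{\rm false}),\tag{13}$$

where

$$R_{\rm miss}=E\int(1+\xi^4)\mu^2I[\tau<|\mu|\le2\hat t+2b]\,d\lambda,\qquad R_{\rm false}=E\bigl\|\xi I[\xi^2\ge\hat t^2-3]\bigr\|_*^2.$$

*Large coefficients that may be missed.* For $s=\tau,2\tau,4\tau,\dots$, let $U_s=\{u:s<|\mu(u)|\le2s\}$ and $K_s=\lambda(U_s)$. By the Cauchy–Schwarz inequality, the contribution of $U_s$ to $R_{\rm miss}$ is at most

$$Cs^2K_s\,P(2\hat t+2b>s)^{1/2}.\tag{14}$$

Fix a large constant $s_0$. The terms with $s\le s_0$ sum to at most $CK$. Those with $K_s\le ne^{-s^2/20}$ sum to at most $Cne^{-\tau^2/25}$.

For any other $s$, put $w_s=3/\Lambda(s/3)$. By (9), $w_s\le e^{-s^2/19}\le\frac12$. On the event in (14) we have $\hat t\ge s/3>b$. The posterior median at $s/3$ is then zero, and Lemma 1(a) forces $\hat w<w_s$. By concavity, $\ell'(w_s)\le0$.

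Now $y_{w_s}\ge-2w_s$ everywhere, and $y_{w_s}(z)\ge\frac23$ for $|z|\ge s/3$. It follows from (10) that

$$\lambda\{|Z|\ge s/3\}\le3nw_s\le K_s/2.$$

Hence $|\xi|>2s/3$ on at least half of $U_s$. By Markov's inequality this has probability at most $4e^{-2s^2/9}$, so that (14) is at most $CK_s$. Altogether,

$$R_{\rm miss}\le C(K+ne^{-\tau^2/25}).\tag{15}$$

*False alarms at a fixed threshold.* If $n\le2S+1$, then $R_{\rm false}\le n\le C$ and the proof is complete. Assume from now on that $n>2S+1$. We claim that, for every block $B$ and every $t\ge0$,

$$E\Bigl(\int_B|\xi|I[|\xi|\ge t]\,d\lambda\Bigr)^2\le C(1+t/h)e^{-t^2/2}.\tag{16}$$

Let $r$ be the correlation of $\xi$ at a lag $s$ with $1\le s<h$. Let $U$ be translation by $s$, with its sign reversed if $r<0$. Then $\|\psi-U\psi\|^2=2(1-|r|)$. For $m=\lceil Sh/s\rceil$, the vectors $\psi$ and $U^m\psi$ have disjoint supports, so $\sqrt2\le m\|\psi-U\psi\|$. Therefore

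$$1-|r|\ge c(s/h)^2,$$

and this is trivially true also for $s=0$.

Let $\xi$ and $\xi'$ be values of the noise at lag $s$, and put $\zeta=\frac12(|\xi|+|\xi'|)$. Then $|\xi\xi'|\le\zeta^2$. Moreover $\zeta$ is the larger of the absolute values of $\frac12(\xi\pm\xi')$, each of which is normal with variance at most $(1+|r|)/2$. It follows that

$$E|\xi\xi'|I[|\xi|\ge t,|\xi'|\ge t]\le C(1+t)e^{-t^2/(1+|r|)}\le C(1+t)e^{-t^2/2}e^{-ct^2s^2/h^2}.$$

The average of the last factor over pairs of points of $B$ is at most $1/h+C/(1+t)$. This proves (16).

*Fluctuations of the score.* For $x>0$ define

$$L(x)=1+\log_+(n/x),\qquad\omega(x)=x\{1+L(x)^{1/2}/h\},$$

and set $\omega(0)=0$. The function $xL(x)$ is increasing, and $\omega(x)/x$ is nonincreasing. For a large constant $C_1$, let $x_0$ be the least $x\ge C_1(1+K)$ for which $xL(x)\ge C_1Q$.

Suppose that $x_0\le x\le nv(1)$. Define $w$ by $nv(w)=x$, and put $Y=\int y_w(Z)\,d\lambda$. By (11) and Lemma 1(d),

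$$EY\le-x+C\{Q/L(x)+K\}\le-x/2,\qquad\int Ey_w^2(Z)\,d\lambda\le Cx.\tag{17}$$

Each residue class of $u$ modulo $h$ can be split into at most $2S$ sets, within each of which the translates of $\psi$ have disjoint supports. The sum of $y_w(Z(u))$ over such a set has independent bounded terms. If its variance is $V$, its fourth central moment is at most $C(1+V)^2$. Minkowski's inequality, followed by Jensen's inequality over the $h$ residue classes, now gives

$$E(Y-EY)^4\le Cx^2.\tag{18}$$

*False alarms at the fitted threshold.* Put $\hat x=1$ if $\hat t=T$, and $\hat x=nv(\hat w)$ otherwise. In both cases $n\varphi(\hat t)\le C\hat x$, by the choice of $T$ and by Lemma 1(c). For a suitable $C_0\ge1$, define

$$t_x^2=2\log_+\{n/(C_0x)\},\qquad V_B(x)=\Bigl(\int_B|\xi|I[|\xi|\ge t_x]\,d\lambda\Bigr)^2.$$

Then $\xi^2\ge\hat t^2-3$ implies $|\xi|\ge t_{\hat x}$, so $R_{\rm false}\le\sum_BEV_B(\hat x)$. The function $V_B$ is nondecreasing, and (16) gives $\sum_BEV_B(x)\le C\omega(x)$.

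Let $x\ge x_0$. The event $\{\hat x>x\}$ is empty unless $x\le nv(1)$, so define $w$ and $Y$ as above. On this event the constraint on the threshold is inactive and $\hat w>w$. Therefore $Y\ge0$.

Form $Y_B$ from $Y$ by omitting all $u$ within distance $Sh$ of $B$. Then $Y_B$ is independent of $V_B(2x)$, and $|Y-Y_B|\le C_2$ for a constant $C_2$. Taking $C_1\ge8C_2$ and using (17) and (18), we find

$$EV_B(2x)I[\hat x>x]\le EV_B(2x)\,P(Y_B\ge-C_2)\le EV_B(2x)\,P(Y-EY\ge x/4)\le Cx^{-2}EV_B(2x).$$

Summing over blocks and over $x=2^lx_0$ gives

$$R_{\rm false}\le C\omega(x_0)+C\sum_{l\ge0}4^{-l}\omega(2^{l+1}x_0)\le C\omega(x_0).\tag{19}$$

*Conclusion of proof.* If $x_0L(x_0)=C_1Q$, then $\omega(x_0)\le2C_1Q$. Otherwise $x_0=C_1(1+K)$, and $\omega(x_0)\le C_1\{\omega(1)+\omega(K)\}$.

Here $\omega(1)=1+h^{-1}(\log en)^{1/2}$. If $K>0$ and $L(K)\le4\tau^2$, then $\omega(K)\le2K(1+\tau/h)$. If $L(K)>4\tau^2$, then

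$$\omega(K)\le2nL(K)e^{1-L(K)}\le Cne^{-2\tau^2}.$$

Together with (13), (15) and (19), these bounds prove the proposition. □

4.3. *Proof of Theorem 1.* The passage from coefficients to functions is a Littlewood–Paley estimate of a standard kind.

LEMMA 3. *For any functions $e_j$,*

$$\Bigl\|\sum_j\int e_j(u)\psi_{ju}\,d\lambda_j(u)\Bigr\|^2\le C\sum_j\|e_j\|_*^2,$$

*where each norm on the right uses the blocks of its own level.*

PROOF. Define seminorms by $M_j(x)^2=\sum_B\max_{u\in B}\langle x,\psi_{ju}\rangle^2$. By duality and the Cauchy–Schwarz inequality, it suffices to prove that $\sum_jM_j(x)^2\le C\|x\|^2$.

The seminorms vanish on constant vectors. Decompose the nonconstant part of $x$ into orthogonal components $x_s$, for $s=1,2,4,\dots$, where $x_s$ contains the Fourier frequencies of modulus in $(\pi/2s,\pi/s]$. For each block $B$, let $B^*$ be the arc of $(S+2)h_j$ points starting at the left end of $B$. These arcs have bounded overlap.

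If $s\le h_j$, write $x_s=z-z(\cdot+s)$ with $\|z\|\le\|x_s\|$. This is possible because the Fourier multiplier of the difference has modulus at least $\sqrt2$ on the band. For $u\in B$, condition 3 gives

$$|\langle x_s,\psi_{ju}\rangle|=|\langle z,\psi_{ju}-\psi_{j,u+s}\rangle|\le S(s/h_j)^\nu\|zI[B^*]\|.$$

If $s>h_j$, let $\nabla$ be the first difference operator. Since $\psi_j$ sums to zero,

$$|\langle x_s,\psi_{ju}\rangle|\le Ch_j\|(\nabla x_s)I[B^*]\|,\qquad\text{while}\qquad\|\nabla x_s\|\le(\pi/s)\|x_s\|.$$

In both cases $M_j(x_s)\le C\min(s/h_j,h_j/s)^\nu\|x_s\|$. The array of coefficients in this bound has bounded row and column sums, and Schur's test completes the proof. □

By (3) and (6),

$$\hat f-f=\bar P\varepsilon+\sum_j\int(\hat\mu_j-\mu_j)\psi_{ju}\,d\lambda_j,$$

and $E\|\bar P\varepsilon\|^2\le S$. Apply Lemma 3 and Proposition 1. There are at most $C\log N$ levels, and $\sum_jh_j^{-1}\le1$, so the remainder terms sum to at most $C\log N$. This proves Theorem 1. □

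4.4. *Proof of Theorem 2.* For a vector $p$, write $\mu_j^p(u)=\langle p,\psi_{ju}\rangle$. The essential point is that the following bound contains no logarithm.

PROPOSITION 2. *For the Haar–Alpert basis of order $R$, every $p\in\mathcal P_k$ and every $\tau>0$,*

$$\sum_j\int(\mu_j^p)^2I[|\mu_j^p|\le\tau]\,d\lambda_j\le Ck\tau^2.\tag{20}$$

The underlying reason is that the coefficients are combinations of half-integer powers of the step. No such power is constant, and so a coefficient cannot stay near the threshold for many levels. We first make this precise. Put $\beta(y)=y^2I[|y|\le1]$.

LEMMA 4. *Let $d$ and $d'$ be nonnegative integers, let $F$ be a polynomial in two variables of degree at most $d'$, and put $\zeta(u,h)=h^{-d-1/2}F(u,h)$. Then*

$$\sum_h\frac1h\sum_{u=0}^{h-1}\beta(\zeta(u,h))\le C(d,d'),$$

*where $h$ runs over the values $R2^m$, $m\ge1$.*

PROOF. For fixed $h$, the function $u\mapsto\beta(\zeta(u,h))$ takes values in $[0,1]$ and has a bounded number of monotone pieces. Replacing the average over $u$ by $\int_0^1\beta(\zeta(xh,h))\,dx$ therefore introduces an error of at most $C/h$, which is summable. It remains to bound $\sum_h\beta(\zeta(xh,h))$ for fixed $x$.

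We have

$$\zeta(xh,h)=\sum_{i=0}^{d'}c_ih^{i-d-1/2}$$

for certain numbers $c_i$. The condition $|\zeta(xh,h)|\le1$ is a polynomial inequality in $h$ of bounded degree. The values of $m$ that satisfy it thus form a bounded number of runs of consecutive integers. A run of length at most $d'$ contributes at most $d'$.

In a longer run, every $m$ belongs to a window of $d'+1$ consecutive members of the run. Inverting the fixed Vandermonde matrix with nodes $2^{i-d-1/2}$ shows that $|c_ih^{i-d-1/2}|\le C$ for every $i$, throughout the run. Each of these terms is geometric in $m$, with ratio at least $\sqrt2$ or at most $1/\sqrt2$. The sum of their squares over the run is therefore bounded. □

PROOF OF PROPOSITION 2. It suffices to treat one of the $R$ pairs of polynomials in (4). Extend $p$ periodically to the integers, so that each period contains at most $k$ pieces. At step $h$, call a piece *short* if it has fewer than $h$ points. With the coefficient at $(u,h)$ associate the three points $u$, $u+h/2$ and $u+h-1$.

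The pairs $(u,h)$ for which one of these points lies in a short piece have total mass at most

$$\sum_h\frac3h\sum_{\text{pieces }G:\,|G|<h}|G|\le6k.$$

They contribute at most $6k\tau^2$ to (20). If all three points lie in the same piece, the coefficient is zero.

In the remaining case, $u$ lies in a piece $G$ and $u+h-1$ lies in a later piece $G'$, neither of which is short. All pieces between them are short, so $u+h/2$ lies in $G$ or in $G'$.

Up to translation by $N$, at most $2k$ pairs $(G,G')$ can arise, over all steps together. For if $|G|\le|G'|$, then $G'$ is the first piece to the right of $G$ that is at least as long as $G$. If $|G|>|G'|$, the same holds with the roles and the direction reversed.

Fix such a pair, and fix which of the two pieces contains $u+h/2$. For $0\le i<R$, choose a function $H_i$ on the integers with $H_i(l+1)-H_i(l)=l^ip(l)$. On each piece, together with the point following it, $H_i$ is a polynomial of degree less than $2R$. By (4), the coefficient is $\kappa_jh^{-1/2}$ times a linear combination of

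$$H_i(u),\qquad H_i(u+h/2),\qquad H_i(u+h),$$

whose multipliers are fixed polynomials in $u$ and $1/h$. Each of the three arguments is confined to a set on which $H_i$ is a single polynomial. Hence, with $l_0$ the last point of $G$,

$$\mu_j^p(u)=\kappa_jh^{-d-1/2}F(l_0-u,h),\qquad0\le l_0-u<h.$$

The integer $d$ and the degree of the polynomial $F$ are bounded in terms of $R$. Lemma 4, applied to $F/(C\tau)$, bounds the contribution of these coefficients by $C\tau^2$. There are at most $4k$ such contributions. □

*Completing the proof.* Fix $k$ and $p\in\mathcal P_k$. Put $r=f-p$ and $\tau^2=25\log(eN/k)$. Then $\sum_jn_je^{-\tau^2/25}\le k$.

A coefficient of $p$ vanishes unless its supporting arc straddles a knot, so $\lambda_j\{\mu_j^p\ne0\}\le\min(n_j,Sk)$. It follows that

$$\sum_j(1+\tau/h_j)\lambda_j\{\mu_j^p\ne0\}\le Ck\log(eN/k).\tag{21}$$

If $|\mu_j|\le\tau$ and $|\mu_j^p|>2\tau$, then $|\mu_j^r|\ge|\mu_j|$. If $|\mu_j|>\tau$ and $\mu_j^p=0$, then $|\mu_j^r|>\tau$. Therefore

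$$\mu_j^2I[|\mu_j|\le\tau]\le2(\mu_j^p)^2I[|\mu_j^p|\le2\tau]+2(\mu_j^r)^2,$$

$$(1+\tau/h_j)I[|\mu_j|>\tau]\le(1+\tau/h_j)I[\mu_j^p\ne0]+2(\mu_j^r)^2.$$

Integrate and sum, using (3), (20) and (21), to obtain

$$\sum_j\rho_j(\tau)\le C\{\|f-p\|^2+k\log(eN/k)\}.$$

Since $\log N\le k\log(eN/k)$, Theorem 2 now follows from Theorem 1. □

## 5. Further proofs and remarks.

Both lower bounds use the coefficients of a unit jump, $\Phi_j(x)=\sum_{x<l<Sh_j}\psi_j(l)$, the sum being over $l\ge0$. We consider only levels with $(S+1)h_j\le N$. The function $\Phi_j$ vanishes for $x<0$ and for $x\ge Sh_j-1$, and

$$|\Phi_j(x+1)-\Phi_j(x)|\le Sh_j^{-1/2},\qquad\max_x|\Phi_j(x)|\ge ch_j^{1/2}.\tag{22}$$

To see the second inequality, let $s=\lceil(2S)^{-1/\nu}h_j\rceil$. By condition 3, the average of $\psi_{j0},\dots,\psi_{j,s-1}$ has norm at least $\frac12$. It has at most $(S+1)h_j$ nonzero entries, each of size at most $2\max|\Phi_j|/s$.

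Throughout this section, $M=N/k$ is assumed to be large.

5.1. *Proof of Theorem 3.*

*Placing one jump.* Let $G$ be an interval of $m\le\sqrt M$ points, where $m$ exceeds a large constant. Choose a level with $m/(4S)<h_j\le m/(2S)$. Then $G$ contains the supporting arc of a basis vector $\psi_{ju}$.

By (22), as $x$ moves through this arc, $|\Phi_j(x-u)|$ passes from above 2 to zero, in increments of at most $Sh_j^{-1/2}$. There is thus a subinterval of at least $c\sqrt m$ points on which

$$1\le|\Phi_j(x-u)|\le2.\tag{23}$$

Retain $\lceil m^{1/3}\rceil$ consecutive points of this subinterval and repeat. Each repetition uses a smaller step.

Starting from $G_0=\{0,\dots,\lfloor\sqrt M\rfloor-1\}$, we obtain a single point $x$ at which (23) holds for at least $c\log\log M$ basis vectors. These vectors belong to distinct levels and are supported in $G_0$.

*The lower bound.* Choose an integer $m_0\in[M/2,M]$ that is a multiple of every step not exceeding $\sqrt M$. Put $A=\frac16(\log M)^{1/2}$ and

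$$f_l=A\sum_{i=1}^{k-1}I[l>x+im_0],\qquad0\le l<N.$$

At each selected level, at least $k-1$ basis coefficients of $f$ have absolute value in $[A,2A]$. Call $k-1$ of them *marked*. At least $n_j-Sk\ge\frac12k\sqrt M$ of the coefficients at that level are zero.

A zero coefficient is observed with absolute value above $3A$ with probability at least $M^{-1/4}$. By Chebyshev's inequality, with probability at least $\frac34$ this happens to $k$ or more of them. By Markov's inequality, with probability at least $\frac34$ half or more of the marked coefficients are observed with absolute value at most $3A$.

Suppose that both events occur. If $\eta_j(3A)\ge A/2$, the zero coefficients contribute at least $kA^2/4$ to the loss. If $\eta_j(3A)<A/2$, the marked coefficients contribute at least $(k-1)A^2/8$. However $\eta_j$ is chosen, the level therefore contributes at least $ck\log M$ to the risk. Summing over the selected levels proves (a).

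*The upper bound for the Haar basis.* Let $\theta$ run over the orthonormal Haar coefficients of a step function $f$ with at most $k$ pieces. We shall show that

$$\sum\beta(\theta)\le Ck\log\log M.\tag{24}$$

Regard $f$ as a step function on $[0,N]$ with integer knots, and let $H$ be its primitive. The coefficient of the dyadic interval $[u,u+h]$ is

$$h^{-1/2}\{2H(u+h/2)-H(u)-H(u+h)\}.$$

At most $Ck\log M$ dyadic intervals have a knot in their interior, and the other coefficients vanish. Group these intervals according to their sets of interior knots. Any two such sets are nested or disjoint, so there are at most $2k$ groups. Each group is a chain of nested intervals with consecutive steps.

Consider a chain of $m$ intervals. Within its largest interval, $H$ is affine on each side of the set of knots. Let $\Delta$ be the difference of these two affine functions, and $\sigma$ the absolute value of its slope. In every interval of the chain except the smallest, all the knots lie in one half. The coefficient is then

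$$\theta_h=\pm h^{-1/2}\Delta(e_h),$$

where $e_h$ is the endpoint of the interval belonging to that half.

For steps with $\sigma^2h\le16$, fix a knot $l_0$ of the chain. Then $|\theta_h|$ differs from $h^{-1/2}|\Delta(l_0)|$ by at most $\sigma h^{1/2}\le4$. The sum of $\beta(\theta_h)$ over these steps is dominated by two geometric series with bounded terms, and so is bounded.

Now consider steps with $\sigma^2h>16$ and $|\theta_h|\le1$. Those with a common value of $e_h$ contribute at most 2. If $h'<h$ have different endpoints, then both endpoints are multiples of $h'$, and

$$\sigma h'\le|\Delta(e_h)-\Delta(e_{h'})|\le2h^{1/2}.$$

Equivalently, $\log_2(\sigma^2h/4)\ge2\log_2(\sigma^2h'/4)$. These logarithms exceed 2 and lie in an interval of length $m$, so there are at most $C\log(1+m)$ distinct endpoints. The whole chain therefore contributes at most $C\log(1+m)$. Summing over chains and using the concavity of the logarithm gives (24).

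Finally, apply Lemma 2 with $b=1$ and $t=2(\log eM)^{1/2}$. The risk of hard thresholding is at most a constant times

$$1+\sum\theta^2I[|\theta|\le2t+2]+\#\{\theta\ne0\}+Ne^{-t^2/4}.$$

Applying (24) to $f/(2t+2)$ proves (b). □

5.2. *Proof of Theorem 4.* For the upper bound, take $\tau^2=25\log(eM)$ in Theorem 1. When $A$ is large enough, the first term of (7) vanishes at every level. The argument for (21) applies to step functions in any of our bases, and gives the result.

*A single level with a fixed origin.* Consider $n$ independent coefficients, of which $K\ge1$ have means tending to infinity in absolute value and the rest have mean zero. Suppose that $n/K$ is large. For a small constant $c_1$, define $z>0$ by $n\varphi(z)=c_1K$, and put $w=3/\Lambda(z)<1$.

On $[-z,z]$ we have $y_w^2D_w\le Cw^2\Lambda^2$, and outside this interval $y_w^2D_w\le\frac43w\Lambda$. For $0\le s\le z$,

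$$g(s)\Lambda(s)\le g(z)\Lambda(z)e^{2a(z-s)-(z-s)^2/2}.$$

Also, $g/\gamma$ is bounded above and below, so for the Laplace prior $\int_z^\infty g\le Cg(z)$. It follows from (11) that

$$v(w)\le C\{w^2g(z)\Lambda(z)+wg(z)\}\le C\varphi(z),$$

and hence $nv(w)\le Cc_1K$.

Fix a coefficient $Z_i$ with mean zero. The sum of $y_w$ over the other coefficients with mean zero has expectation at least $-nv(w)$ and variance at most $Cnv(w)$. If $c_1$ is small, it exceeds $-K/2$ with probability at least $\frac34$. The sum over the $K$ large coefficients tends to $K$ in probability. Eventually, therefore, the sum over all coefficients other than $Z_i$ is positive with probability at least $\frac12$.

If in addition $|Z_i|\ge z$, the whole score at $w$ is positive, and so $\hat w\ge w$. Lemma 1(a) then gives $|\hat\mu(Z_i;\hat w)|\ge z-b$. By independence, the lower limit of the risk at this level is at least

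$$\tfrac12(n-K)(z-b)^2P(|Z_i|\ge z)\ge cnz\varphi(z)\ge cK\{\log(n/K)\}^{1/2}.\tag{25}$$

*Summing over levels and origins.* There are at least $c\log M$ levels with $h_j\le\sqrt M$. At such a level, let $K_{js}$ be the number of nonzero coefficients of $p$ in the basis with origin $s$. Then $K_{js}\le Sk$ and $n_j\ge k\sqrt M$, so (25) gives a contribution of at least $cK_{js}(\log M)^{1/2}$.

No supporting arc at this level straddles two jumps. By (22), $\Phi_j$ is nonzero at $ch_j$ or more points. Therefore

$$N^{-1}\sum_sK_{js}=\lambda_j\{\mu_j^p\ne0\}\ge ck,$$

and summation over the levels completes the proof. □

5.3. *Other wavelets and other bases.* The proof of Theorem 2 applies to any basis satisfying conditions 1–3 that has $R$ vanishing moments and obeys the deterministic bound (20). We have established (20) only for the Haar–Alpert bases. For the smoother Daubechies wavelets, the coefficients of a cluster of knots are governed by products of transition matrices, and the question remains open. We also do not know whether some orthonormal basis of a quite different kind can escape the conclusion of Theorem 3(a).

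Finally, we have kept the noise variance and the scale of $\gamma$ fixed, whereas the simulations in [15] estimate both. The effect of estimating them on the bound (2) is not treated here.
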